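\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{exmp}{Example}

\begin{document}

\begin{center}
{\huge\bfseries\sffamily Sharp lower bounds for the interval-based\\[2mm] verification of intersample constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
We determine how far Schulze Darup's branch and bound method for intersample constraints can be improved by better overestimators or branching rules. Consider an observable and controllable system with $n\geq 4$ states that is sampled above the Nyquist rate (for odd $n$, isolated sampling times are excluded). Every verification with tolerance $\epsilon$ that rests on point evaluations and on bounds for the first two derivatives, taken from an interval matrix exponential, needs $\Omega(\epsilon^{1/n-1/3})$ subintervals in the worst case. This holds even for the tightest interval matrix. With linearly convergent inclusions and second-order overestimators, the method attains the bound. If the constraint can be the only active one in steady state, the worst case occurs at a vertex of every $\epsilon$-tight polytopic inner approximation of the admissible set. For uniformly random initial states and inputs and $n\geq 6$, in contrast, the same method needs at least $\xi$ bisections for an exact solution with probability $\Theta(\xi^{-14})$, and this exponent cannot be improved either.

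\section{Introduction and Problem Statement}

Let the input of the linear system
$$
\dot x(t)=A\,x(t)+B\,u(t),\qquad x(0)=x_0,
$$
be held at $u_0$ during a sampling interval $[0,\Delta t]$. Let $\X=\{x\in\R^n\,|\,Hx\leq\mathbf 1\}$ and $\U\subset\R^m$ be compact polytopes with the origin in their interiors. For $z=(x_0,u_0)\in\X\times\U$, we denote the state at time $t$ by $\varphi(t,z)$. The constraint given by a row $h^T$ of $H$ holds on the whole sampling interval if and only if $f^\ast\leq1$, where
\begin{equation}\label{eq:OP}
f^\ast:=\max_{t\in[0,\Delta t]}f(t),\qquad f(t):=h^T\varphi(t,z).
\end{equation}
With $v:=Ax_0+Bu_0$, the derivatives of $f$ are
\begin{equation}\label{eq:der}
f^{(i)}(t)=h^TA^{i-1}\exp(At)\,v,\qquad i\geq1.
\end{equation}

Schulze Darup~\cite{SD} solves~\eqref{eq:OP} up to a tolerance $\epsilon$ by branch and bound. On each subinterval, an interval matrix containing $\exp(At)$ yields inclusions for $f'$ and $f''$. These either reveal monotonicity, convexity, or concavity, or they enter one of three overestimators. The termination proof in~\cite{SD} bounds the number of bisections by $O(\epsilon^{-1})$, and the same argument gives $O(\epsilon^{-1/2})$ for the overestimators of types 2 and 3. The paper closes by suggesting that hard instances are unlikely in practice and that sharper overestimators could improve the method.

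We examine the bound and both suggestions for observable and controllable systems. Except in item~2 below, the lower bounds also require sampling above the Nyquist rate and, for odd $n$, exclude isolated sampling times. An inclusion is called convergent if its width is at most proportional to that of the time-interval.
\begin{enumerate}
\item The exact worst-case exponents are those in Tab.~\ref{tab:exp} (Thm.~\ref{thm:worst}). The exponent $1/3-1/n$ cannot be lowered by any overestimator, any branching rule, any interval matrix, or any choice of state coordinates, as long as only $f'$ and $f''$ are enclosed.
\item With the tightest interval matrices and the better of two overestimators, the method is optimal on \emph{every single instance}, up to a constant factor and an additive term $O(\log(1/\epsilon))$ (Thm.~\ref{thm:instance}).
\item The method is meant for checking adapted constraint polytopes. If the constraint can be the only active one in steady state, every tight polytope of this kind has a vertex at which the worst case occurs (Thm.~\ref{thm:vertex}).
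\item For uniformly random $z$, $n\geq6$, convergent inclusions, and types 2 or 3, the cost of an exact solution has a tail of order $\xi^{-14}$, whatever the system (Thm.~\ref{thm:tail}).
\end{enumerate}
Lower bounds and optimality refer to all methods that use the information described in Def.~\ref{def:cert}. They do not refer to arbitrary algorithms.

\begin{table}[htp]
\caption{Exponents $\alpha$ for which the worst-case number of bisections is $\Theta(\epsilon^{-\alpha})$ under Assums.~\ref{as:1} and~\ref{as:2}, for $n\geq4$ (and $n>r+1$ in the last row).}
\label{tab:exp}
\begin{center}
\begin{tabular}{lccc}
\toprule
overestimator & upper bound & inclusions with & convergent\\
& from \cite{SD} & fixed parameters & inclusions\\
\midrule
type 1 & $1$ & $1-1/n$ & $1/2-1/n$\\
types 2 and 3 & $1/2$ & $1/2-1/n$ & $1/3-1/n$\\
Taylor, order $r\geq3$ & -- & $1/r-1/n$ & $1/(r+1)-1/n$\\
\bottomrule
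\end{tabular}
\end{center}
\end{table}

The accumulation of small boxes near an optimizer is known as the cluster problem \cite{DK,WSB,KB}. Those works estimate the number of boxes from the convergence order of a given bounding scheme, and our worst-case upper bound follows their argument. Comparisons with all competing methods on a given instance are known for Lipschitz optimization \cite{HJL,BCG}. We borrow that viewpoint, together with the classical device of hiding a bump between evaluation points (see, e.g., \cite{Novak}). There, the room for the bump comes from a prescribed smoothness constant. Here, the derivative bounds tighten with the interval, and we have to show that every interval matrix leaves enough room. The idea that a tail exponent results from a competition between the severity and the rarity of degenerate critical points goes back to Berry~\cite{Berry} in optics. We are not aware of earlier results of the types 1 to 4 for problem~\eqref{eq:OP}.

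Section~\ref{sec:prelim} recalls the method and specifies its competitors. All main results are proved in Sect.~\ref{sec:main}. Two examples follow in Sect.~\ref{sec:ex}, and Sect.~\ref{sec:concl} discusses the scope of the bounds.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $[t]=[\lb t,\ub t]$ for an interval, $w([t])$ for its width, and $|v|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system, the constraints, $\Delta t$, and the method, but never on $z$, $\epsilon$, or $[t]$. The following assumption is in force throughout. Its rank condition holds for every controllable system.

\begin{assum}\label{as:1}
We have $n\geq2$, the pair $(h^T,A)$ is observable, and $\operatorname{rank}\,(A\;\,B)=n$.
\end{assum}

Hence $v$ ranges over a compact neighborhood of the origin. The linear map $v\mapsto(f'(t),\dots,f^{(n)}(t))$ and its inverse are bounded uniformly in $t\in[0,\Delta t]$, so that
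\begin{equation}\label{eq:jet}
c\,|v|\leq\max_{1\leq i\leq n}|f^{(i)}(t)|\leq C\,|v|.
\end{equation}
Let $\chi$ be the characteristic polynomial of $A$, and let $V$ be the $(n+1)$-dimensional space of real solutions of $\chi(\mathrm d/\mathrm dt)\,p'=0$. By observability, $V$ consists of the functions $p$ with $p'(t)=h^T\exp(At)\,v$ for some $v\in\R^n$. Finally, $\omega$ is the largest imaginary part of an eigenvalue of $A$.

\begin{lem}\label{lem:flat}
Let $v\neq0$. Then $f'$ has at most $C$ zeros in $[0,\Delta t]$. If $f$ varies by at most $\eta$ on an interval $I\subseteq[0,\Delta t]$ of width $\ell$, then $|f^{(i)}|\leq C\eta\,\ell^{-i}$ on $I$ for $1\leq i\leq n$, and $|v|\,\ell^n\leq C\eta$.
\end{lem}

\begin{proof}
Let $s_0\leq1$ be a small constant. By~\eqref{eq:der} and~\eqref{eq:jet}, on every interval of width $s_0$ one of $f',\dots,f^{(n)}$ has no zero. Rolle's theorem gives the first claim.

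Now let $t\in I$ and $s:=\min\{\ell/2,s_0\}$. One of $[t-s,t]$ and $[t,t+s]$ lies in $I$. There, the Taylor polynomial of degree $n$ of $f-f(t)$ is bounded by $\eta+C|v|s^{n+1}$. Equivalence of norms on polynomials of degree at most $n$ yields
$$
\max_{1\leq i\leq n}|f^{(i)}(t)|\,s^i\leq C\,(\eta+|v|\,s^{n+1}).
$$
The l.h.s.~is at least $c|v|s^n$, so it absorbs the last term if $s_0$ is small. Since $s\geq c\,\ell$, the remaining claims follow.
\end{proof}

\begin{lem}\label{lem:peak}
Let $\omega\Delta t<\pi$, $1\leq\nu\leq n$, and $\tau\in[0,\Delta t]$, where $\nu$ is even or $\tau=\Delta t$. Then some $p\in V$ satisfies $c\,|t-\tau|^\nu\leq p(t)\leq C\,|t-\tau|^\nu$ on $[0,\Delta t]$.
\end{lem}

\begin{proof}
We use P\'olya's factorization~\cite{Polya}. Choose $s>0$ with $\omega(\Delta t+s)<\pi$ and write $\partial=\mathrm d/\mathrm dt$. Each factor $(\partial-\alpha)^2+\beta^2$ of $\chi(\partial)$ annihilates a function $y=e^{\alpha t}\cos(\beta(t-t_0))$ that is positive on $[-s,\Delta t]$. It therefore equals $(\partial-2\alpha+y'/y)(\partial-y'/y)$ there. Thus $\chi(\partial)\partial$ is a product of $n+1$ real first-order operators. By Rolle's theorem, a nonzero $p\in V$ has at most $n$ zeros in $[-s,\Delta t]$, counted with multiplicity.

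Since $\dim V=n+1$, some $p\neq0$ vanishes $\nu$ times at $\tau$ and $n-\nu$ times at $-s$. Then $p(t)/(t-\tau)^\nu$ has no zero in $[0,\Delta t]$, so $p$ or $-p$ is as required.
\end{proof}

We allow more general enclosures of the matrix exponential than interval matrices.

\begin{defn}\label{def:incl}
Fix a finite set $\mathcal T$ of linear functionals on $\R^{n\times n}$ that spans the dual space. An \emph{inclusion method} assigns to each $[t]\subseteq[0,\Delta t]$ a set
$$
[D]=\{D\,|\,\lb d_\lambda\leq\lambda(D)\leq\ub d_\lambda\text{ for all }\lambda\in\mathcal T\}
$$
that contains $\exp(At)$ for all $t\in[t]$. It provides the intervals $[f^{(i)}]:=\{h^TA^{i-1}Dv\,|\,D\in[D]\}$. The method is \emph{convergent} if $[D]$ has diameter at most $C\,w([t])$. A time is \emph{stationary} if it is a zero of one of those functions $\lambda(A\exp(At))$, $\lambda\in\mathcal T$, that do not vanish identically.
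\end{defn}

Interval matrices result if $\mathcal T$ consists of the matrix entries. The smallest of them is the \emph{exact hull}, which is convergent. Other choices of $\mathcal T$ cover interval matrices in other coordinates and finite intersections of those. By analyticity, stationary times are isolated.

The method used in~\cite{SD} is due to Goldsztejn and Neumaier~\cite[Thm.~4.3]{GN}. It has parameters $k,l$ with $2^l(k+2)>\|A\|_\infty\Delta t$. It evaluates the Taylor polynomial of degree $k$ of the exponential at $2^{-l}A[t]$ by Horner's scheme, widens every entry on both sides by
\begin{equation}\label{eq:rem}
\frac{\mu^{k+1}}{(k+1)!\,\bigl(1-\frac{\mu}{k+2}\bigr)},\qquad\mu:=2^{-l}\|A\|_\infty\,\ub t,
\end{equation}
and squares the resulting interval matrix $[D^\ast]$ a total of $l$ times. (The formula printed in~\cite[Thm.~2]{SD} widens only the diagonal. We follow~\cite{GN}.) If $k$ and $l$ are constant, as in~\cite{SD}, we speak of the \emph{fixed-parameter method}.

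If instead $k$ is raised until~\eqref{eq:rem} is at most $w([t])$, the method is convergent. Indeed, the width of a product $[a][b]$ is at most $w([a])\max|[b]|+w([b])\max|[a]|$. Hence Horner's scheme produces widths of at most $C\,w([t])$ uniformly in $k$, and each squaring costs a bounded factor.

We set $q:=0$ for the fixed-parameter method and $q:=1$ for all other methods. For the fixed-parameter method and for convergent methods, we then have
\begin{equation}\label{eq:width}
w([f^{(i)}])\leq C\,|v|\,w([t])^q.
\end{equation}
The second assumption is used only where it is mentioned.

\begin{assum}\label{as:2}
We have $\omega\Delta t<\pi$. If $q=1$ and $n$ is odd, $\Delta t$ is not stationary.
\end{assum}

\begin{alg}[{\cite[Alg.~1]{SD}}]\label{alg}
Start with a list containing $[0,\Delta t]$ and repeat the following steps.
\begin{enumerate}
\item Assign bounds $[f^\dagger]$ on the local maximum to each new interval. If zero is not an interior point of both $[f']$ and $[f'']$, then $f$ is monotone, convex, or concave there, and $[f^\dagger]$ is the exact local maximum. Otherwise, find a maximizer $t^\dagger$ of an overestimator $g\geq f$ and set $[f^\dagger]=[f(t^\dagger),g(t^\dagger)]$.
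\item Let $\lb f^\ast$ be the largest of $f(0)$ and all $\lb f^\dagger$ found so far, and let $\ub f^\ast$ be the largest $\ub f^\dagger$ in the list. Stop if $\ub f^\ast-\lb f^\ast\leq\epsilon$.
\item Discard the intervals with $\ub f^\dagger\leq\lb f^\ast$ and $w([f^\dagger])>\epsilon$. Bisect a remaining interval with largest $w([f^\dagger])$.
\end{enumerate}
\end{alg}

We group the overestimators by their \emph{order} $r$.
\begin{itemize}
\item Order 1 is type 1 of~\cite{SD}, the minimum of $f(\lb t)+\ub f'(t-\lb t)$ and $f(\ub t)-\lb f'(\ub t-t)$.
\item Order 2 is type 2 or type 3. Type 2 is the minimum of the two parabolas with second derivative $\ub f''$ that are tangent to $f$ at $\lb t$ and $\ub t$. Type 3 is $f(t)+\frac12\ub f''(t-\lb t)(\ub t-t)$.
\item For $r\geq3$, we use the Taylor polynomial of degree $r$ at $\lb t$, with $f^{(r)}(\lb t)$ replaced by $\ub f^{(r)}$.
\end{itemize}
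Whenever Alg.~\ref{alg} uses an overestimator, we have
\begin{equation}\label{eq:gap}
0\leq g-f\leq w([f^{(r)}])\,w([t])^r\quad\text{on }[t].
\end{equation}
This follows from $0\in[f'']$ for type 3 and from Taylor's theorem otherwise. We denote the number of bisections by $N_r(z,\epsilon)$ and set
$$
\rho:=r+q.
$$
It remains to describe the competitors of Alg.~\ref{alg}.

\begin{defn}\label{def:cert}
Consider a finite set of \emph{nodes} in $[0,\Delta t]$ that includes both endpoints. A smooth function $\tilde f$ is \emph{consistent} if it has the same value and the same derivatives of all orders as $f$ at each node, and if $\tilde f^{(i)}(t)\in[f^{(i)}]$ for $1\leq i\leq r$, every interval $[t]$ between two nodes, and every $t\in[t]$. The nodes form an \emph{$\epsilon$-certificate of order $r$} if every consistent function is at most $f^\ast+\epsilon$. The least number of nodes in such a certificate (possibly $\infty$) is $M_r(z,\epsilon)$.
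\end{defn}

Any method that deduces an $\epsilon$-optimal upper bound from point evaluations and the inclusions $[f'],\dots,[f^{(r)}]$ alone must visit at least $M_r$ nodes, even if it guesses them perfectly. For Alg.~\ref{alg}, we obtain
\begin{equation}\label{eq:MN}
M_r(z,\epsilon)\leq2N_r(z,\epsilon)+3\qquad\text{for }r\geq2.
\end{equation}
To see this, consider the $N_r+1$ intervals that are never bisected. Each has $\ub f^\dagger\leq f^\ast+\epsilon$. Take their endpoints and the maximizers computed in step~1 as nodes. Then each $\ub f^\dagger$ also bounds every consistent function. For concave segments and for type 3, this is because the value and the slope at the maximizer determine the maximum of a concave function.

\section{Lower Bounds and Optimality}\label{sec:main}

We first show that $[D]$ contains perturbations of $\exp(At)$ that add higher derivatives of $f$ to lower ones.

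\begin{lem}\label{lem:margin}
Let $W\subseteq[0,\Delta t]$ be a compact interval that contains no stationary time if $q=1$, and that does not contain $0$ if $q=0$. There is a $c>0$ such that
$$
(I_n+\sigma A^j)\exp(At)\in[D]
$$
whenever $s>0$, $[t-s,t+s]\subseteq W\cap[t]$, $1\leq j\leq n$, and $|\sigma|\leq c\,s^q$.
\end{lem}

\begin{proof}
Let $q=1$ and $\lambda\in\mathcal T$. If $\lambda(A\exp(At))$ vanishes identically, so do its derivatives $\lambda(A^j\exp(At))$, and the perturbation does not affect $\lambda$. Otherwise, $|\lambda(A\exp(At))|\geq c$ on $W$. The values of $\lambda(\exp(A\,\cdot))$ on $[t-s,t+s]$ then cover all numbers within $cs$ of $\lambda(\exp(At))$. These numbers lie in $[\lb d_\lambda,\ub d_\lambda]$, and the perturbation changes $\lambda$ by at most $C|\sigma|$.

Let $q=0$. Then $\mu\geq c$, since $A\neq0$ and $\ub t\geq\min W$. Each entry of the Taylor remainder of $\exp(2^{-l}At)$ is at most $\sum_{i>k}\mu^i/i!$ in modulus. The power series of~\eqref{eq:rem} dominates this sum termwise, and strictly so in the term $\mu^{k+3}$. Hence $[D^\ast]$ contains a ball of fixed radius around $\exp(2^{-l}At)$. For small $|\sigma|$, this ball contains $(I_n+\sigma A^j)^{1/2^l}\exp(2^{-l}At)$, where the root is given by the binomial series. The two factors commute, so squaring $l$ times proves the claim.
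\end{proof}

\begin{lem}\label{lem:node}
Let $W$ be as in Lem.~\ref{lem:margin}. There is a $\kappa>0$ such that the following holds for all $v\neq0$ and $\epsilon\geq0$. If $J\subseteq W$ is an interval of width $s>0$ and
\begin{equation}\label{eq:node}
f^\ast+\epsilon-f\leq\kappa\,|v|\,s^\rho\quad\text{on }J,
\end{equation}
then every $\epsilon$-certificate of order $r$ has a node in the interior of $J$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:flat} gives $|f^{(i)}|\leq C\kappa|v|$ on $J$ for $1\leq i\leq\min\{r,n\}$. If $\kappa$ is small, \eqref{eq:jet} therefore provides, for each $t\in J$, an index $j$ with $r<j\leq n$ and $|f^{(j)}(t)|\geq c|v|$. Let $t$ lie in the middle half of $J$, and let $[t]\supseteq J$ and $1\leq i\leq r$. By Lem.~\ref{lem:margin} with the power $A^{j-i}$, the interval $[f^{(i)}]$ contains $f^{(i)}(t)+\sigma f^{(j)}(t)$ for $|\sigma|\leq cs^q$. Thus
\begin{equation}\label{eq:room}
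f^{(i)}(t)+c\,|v|\,s^q\,[-1,1]\subseteq[f^{(i)}].
\end{equation}
Fix a smooth function $\psi$ with support in $(-1/4,1/4)$ and $\psi(0)=1$. With the midpoint $t_m$ of $J$, define
\begin{equation}\label{eq:bump}
\tilde f(t):=f(t)+2\kappa\,|v|\,s^\rho\,\psi\Bigl(\frac{t-t_m}{s}\Bigr).
\end{equation}
For $i\leq r$, the $i$-th derivative of the added term is bounded by $C\kappa|v|s^{\rho-i}\leq C\kappa|v|s^q$.

Suppose that the interior of $J$ contains no node. Then every interval between two nodes either contains $J$ or misses its interior. By~\eqref{eq:room}, $\tilde f$ is consistent if $\kappa$ is small. But $\tilde f(t_m)>f^\ast+\epsilon$ by~\eqref{eq:node}, which is a contradiction.
\end{proof}

Suppose that $f^\ast+\epsilon-f\leq\eta$ on a subinterval of $W$ of width $\ell$. Cutting it into pieces of width $(\eta/(\kappa|v|))^{1/\rho}$ and using $M_r\geq2$, we find
\begin{equation}\label{eq:count}
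M_r(z,\epsilon)\geq\tfrac12\,\ell\,\bigl(\kappa|v|/\eta\bigr)^{1/\rho}.
\end{equation}

The next lemma shows that Alg.~\ref{alg} bisects only where a condition similar to~\eqref{eq:node} holds. Intervals of width $w_j:=2^{-j}\Delta t$ in the bisection tree are said to have \emph{level} $j$. No bisection occurs for $v=0$, so we assume $v\neq0$ in all upper bounds.

\begin{lem}\label{lem:bisect}
Use a convergent method or the fixed-parameter method, and let $\epsilon\geq0$. There is a constant $C_0$ such that every bisected interval of level $j$ meets the set
$$
S_j:=\{t\in[0,\Delta t]\,|\,f^\ast+\epsilon-f(t)\leq C_0\,|v|\,w_j^\rho\}.
$$
This set has at most $C$ components. If $\ell_j$ is the largest of their widths, at most $C(1+\ell_j/w_j)$ intervals of level $j$ are bisected.
\end{lem}

\begin{proof}
Let $d:=w([f^\dagger])$ for the interval selected in step~3. At this point $\ub f^\ast-\lb f^\ast>\epsilon$. Moreover $\ub f^\ast\geq f^\ast$, because $f\leq\lb f^\ast$ on all discarded intervals. The interval attaining $\ub f^\ast$ is not discarded, and its lower bound is at most $\lb f^\ast$. Hence $d\geq\ub f^\ast-\lb f^\ast>\epsilon$.

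It follows that the selected interval uses an overestimator. Since it was not discarded, $f(t^\dagger)+d>\lb f^\ast\geq f^\ast-d$. We obtain
\begin{equation}\label{eq:3d}
f^\ast+\epsilon-f(t^\dagger)\leq3d,
\end{equation}
and $d\leq C|v|w_j^\rho$ by~\eqref{eq:width} and~\eqref{eq:gap}. Lemma~\ref{lem:flat} bounds the number of components, and each component meets at most $\ell_j/w_j+2$ intervals of level $j$.
\end{proof}

We can now establish the entries of Tab.~\ref{tab:exp}.

\begin{thm}\label{thm:worst}
Let $0<\epsilon\leq1/2$.
\begin{enumerate}
\item[(a)] Let Assum.~\ref{as:2} hold and let $n>\rho$. For every inclusion method, there is a $z\in\X\times\U$, independent of $\epsilon$, with $M_r(z,\epsilon)\geq c\,\epsilon^{1/n-1/\rho}$.
\item[(b)] For a convergent method or the fixed-parameter method, every $z\in\X\times\U$ satisfies $N_r(z,\epsilon)\leq C\epsilon^{1/n-1/\rho}$ if $n>\rho$, and $N_r(z,\epsilon)\leq C\log(1/\epsilon)$ if $n\leq\rho$.
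\item[(c)] Under the hypotheses of both (a) and (b), and with $n\geq4$ if $r=1$, we have $\max_zN_r(z,\epsilon)=\Theta(\epsilon^{1/n-1/\rho})$ as $\epsilon\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Choose $\tau=\Delta t$ for odd $n$ and any non-stationary $\tau\in(0,\Delta t]$ for even $n$. A short interval $W$ with right endpoint $\tau$ satisfies the hypothesis of Lem.~\ref{lem:margin}. Take $p$ from Lem.~\ref{lem:peak} with $\nu=n$. After scaling $p$ down, some $z\in\X\times\U$ yields $f=f^\ast-p$. On
$$
I_\epsilon:=W\cap[\tau-\epsilon^{1/n},\tau],
$$
which has width at least $c\,\epsilon^{1/n}$, we have $f^\ast+\epsilon-f\leq C\epsilon$. Now apply~\eqref{eq:count}.

(b) The set $S_j$ is empty unless $w_j\geq c\,\epsilon^{1/\rho}$. Lemma~\ref{lem:flat} gives $\ell_j\leq Cw_j^{\rho/n}$. Summing $C(1+w_j^{\rho/n-1})$ over these levels gives both bounds.

(c) For $r\geq2$, combine (a), (b), and~\eqref{eq:MN}. For $r=1$, we have to exclude that the tests on $[f'']$ help. Take $z$ from (a) and an interval $J\subseteq I_\epsilon$ of width $s=K\epsilon^{1/\rho}$, where $K$ is a large constant and $\epsilon$ is small. Suppose that $J$ lies in an interval $[t]$ of the final partition.

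On $I_\epsilon$, we have $|f^{(n)}|\geq c$ and $|f''|\leq C\epsilon^{1-2/n}\leq C\epsilon^{1/2}$. By Lem.~\ref{lem:margin} with the power $A^{n-2}$, the interval $[f'']$ contains $f''(t_m)\pm cs^q$. It thus has zero in its interior. Consequently, the bound $\ub f^\dagger\leq f^\ast+\epsilon$ on $[t]$ was derived from $f(\lb t)$, $f(\ub t)$, and $[f']$ alone. It then also holds for the function~\eqref{eq:bump} with $r=1$, which is impossible. So every such $J$ has a bisection point in its interior, and $N_1\geq c\,\epsilon^{1/n-1/\rho}$.
\end{proof}

A better overestimator might still pay off on instances other than the worst one. The following result limits this gain. It does not need Assum.~\ref{as:2}.

\begin{thm}\label{thm:instance}
Let $r\geq2$, and let $N$ be the number of bisections in one of the following settings.
\begin{enumerate}
\item[(a)] The inclusion method is convergent, $[0,\Delta t]$ contains no stationary time, and the overestimator has order $r$.
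\item[(b)] The exact hull is used, and on each interval the order $i\leq r$ of the overestimator is chosen to minimize $w([f^{(i)}])\,w([t])^i$.
\end{enumerate}
Then, for every $z\in\X\times\U$ and every $0<\epsilon\leq1/2$,
$$
\tfrac12\bigl(M_r(z,\epsilon)-3\bigr)\leq N\leq C\bigl(M_r(z,\epsilon)+\log(1/\epsilon)\bigr).
$$
\end{thm}

For interval matrices, the condition on stationary times in (a) holds if $A$ has no zero entry and $\Delta t$ is small.

\begin{proof}
The argument for~\eqref{eq:MN} gives the first inequality in both settings. For the second, fix a smallest certificate. By~\eqref{eq:width}, \eqref{eq:gap}, and $d>\epsilon$, bisections occur on $O(\log(1/\epsilon))$ levels only.

(a) Apply Lem.~\ref{lem:node} with $W=[0,\Delta t]$, and choose an integer $a\geq0$ with $\kappa\,4^a\geq C_0$. To a bisected interval of level $j>a$, assign its ancestor $P$ of level $j-a-1$. Each $P$ is assigned at most $2^{a+1}$ times, so it suffices to count the intervals $P$.

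If $P\not\subseteq S_j$, then $P$ contains an endpoint of a component of $S_j$. There are at most $C$ such $P$ per level. If $P\subseteq S_j$, both halves of $P$ satisfy~\eqref{eq:node} and have interior nodes. Hence there are consecutive nodes $t_1<t_2$ in the interior of $P$ such that the midpoint of $P$ lies in $(t_1,t_2]$. This pair determines $P$. Indeed, two such intervals would be nested, and the smaller one would have the midpoint of the larger one in its interior. So there are fewer than $M_r$ intervals of the second kind.

(b) We replace the uniform estimates by local ones. Define
$$
e_i(t):=\sum_{\alpha,\beta}|(h^TA^{i-1})_\alpha|\,|(A\exp(At))_{\alpha\beta}|\,|v_\beta|,\qquad
E(t,s):=\min_{1\leq i\leq r}e_i(t)\,s^{i+1}.
$$
Call an interval $J$ of width $s$ regular if its distance from the stationary times in $[0,\Delta t]$ is at least $s$. Subintervals of regular intervals are regular, and each level has at most $C$ irregular intervals. On $[0,\Delta t]$, each nonzero entry of $A\exp(At)$ is a product of powers of $t-t_0$, with stationary $t_0$, and of an analytic function without zeros. Its modulus thus varies by a bounded factor on a regular $J$.

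Two facts follow for regular $J$. First, the inclusions on $J$ satisfy $w([f^{(i)}])\leq Ce_i(t)s$ for all $t\in J$. By~\eqref{eq:gap} and~\eqref{eq:3d}, every regular bisected interval of level $j$ therefore meets
$$
S_j':=\{t\,|\,f^\ast+\epsilon-f(t)\leq C_0E(t,w_j)\}
$$
for a suitable $C_0$. Second, since the entries of an interval matrix vary independently, \eqref{eq:room} holds with $e_i(t_m)\,s$ in place of $|v|s^q$. A bump of height $2\kappa E(t_m,s)$ then shows, for a small constant $\kappa$, that $J$ has an interior node if $f^\ast+\epsilon-f(t_m)\leq\kappa E(t_m,s)$.

Between stationary times, each $e_i$ agrees with a function in $V$. By Lem.~\ref{lem:flat}, $S_j'$ has at most $C$ components. Since $E(t,2^as)\geq4^aE(t,s)$, the count from (a) applies to all regular $P$, with $S_j'$ in place of $S_j$.
\end{proof}

The instance in Thm.~\ref{thm:worst}(a) is highly degenerate. Nevertheless, it cannot be avoided in the intended application. There, the admissible set
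$$
\Z:=\{z\in\X\times\U\,|\,\varphi(t,z)\in\X\text{ for all }t\in[0,\Delta t]\}
$$
is replaced by a polytope $\widehat\Z$ of adapted constraints, and $\widehat\Z\subseteq\Z$ is checked at the vertices (cf.~\cite[Exmp.~2]{SD}).

\begin{thm}\label{thm:vertex}
Let Assum.~\ref{as:2} hold and let $n>\rho$. Suppose that $z_e=(x_e,u_e)$ satisfies $Ax_e+Bu_e=0$ and $h^Tx_e=1$, and that it satisfies all other state and input constraints strictly. Let $0<\delta\leq1/2$. Then every polytope $\widehat\Z$ with $(1-\delta)\Z\subseteq\widehat\Z\subseteq\Z$ has a vertex $z$ with
$$
M_r(z,\epsilon)\geq c\,\delta^{1/n-1/\rho}\qquad\text{for all }0\leq\epsilon\leq1+\delta-f^\ast,
$$
where $c$ is independent of $\widehat\Z$ and $\delta$.
\end{thm}

The range of $\epsilon$ includes $[0,\delta]$. It also shows that merely proving $f\leq1+\delta$ is this expensive.

\begin{proof}
Write $f_z$ for the objective belonging to $z$, which is linear in $z$. Since $f_{z_e}=1$, every function in $V$ equals $f_z$ for some $z\in\R^{n+m}$. Take $p$ and $I_\delta$ from the proof of Thm.~\ref{thm:worst}(a), and choose $z_p$ with $f_{z_p}=p$. For a small constant $\theta>0$, the point $z^\ast:=z_e-\theta z_p$ lies in $\Z$, because $f_{z^\ast}=1-\theta p\leq1$ and the other constraints remain strict. Its vector $v^\ast$ is nonzero.

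By Carath\'eodory's theorem, $(1-\delta)z^\ast=\sum_i\beta_iz_i$ is a convex combination of at most $n+m+1$ vertices of $\widehat\Z$. One of them satisfies $\beta_i|v_i|\geq|v^\ast|/(2(n+m+1))$. Both factors are bounded above, so $\beta_i\geq c$ and $|v_i|\geq c$. The slack $1-f_z$ is nonnegative at every vertex, and hence
$$
\beta_i\,(1-f_{z_i})\leq1-(1-\delta)f_{z^\ast}\leq\delta+\theta p.
$$
Thus $1+\delta-f_{z_i}\leq C\delta$ on $I_\delta$, and~\eqref{eq:count} completes the proof.
\end{proof}

For random data, on the other hand, hard instances are rare, and we can say exactly how rare. We consider exact solutions, i.e., $\epsilon=0$.

\begin{thm}\label{thm:tail}
Let the inclusion method be convergent, let $r\geq2$ and $n\geq2r+2$, and set $\gamma:=r(2r+3)$. Let $z$ be uniformly distributed on $\X\times\U$. Then, for all large $\xi$,
$$
\Pr\bigl(N_r(z,0)\geq\xi\bigr)\leq C\,\xi^{-\gamma}.
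$$
If $\omega\Delta t<\pi$, we also have $\Pr\bigl(M_r(z,0)\geq\xi\bigr)\geq c\,\xi^{-\gamma}$. By~\eqref{eq:MN}, both probabilities are then $\Theta(\xi^{-\gamma})$. For the overestimators of types 2 and 3, the exponent is $\gamma=14$.
\end{thm}

\begin{proof}
We have $\rho=r+1\geq3$. Set $\nu:=2\rho\leq n$, so that $\gamma+1=\nu(\nu-1)/2$. The vector $v$ has a bounded density with bounded support, and this density is bounded below near the origin.

\emph{Upper bound.} The events estimated below depend only on the direction of $v$. Their probability is therefore at most $C$ times their volume in the shell $1\leq|v|\leq2$, and we work in this shell. By the remark preceding~\eqref{eq:jet}, volumes can be computed, up to constants, in the coordinates $f'(t),\dots,f^{(n)}(t)$ for any $t$.

Fix a level $j$ and a number $y\geq1$. We claim that
\begin{equation}\label{eq:level}
\Pr(\ell_j\geq y\,w_j)\leq C\,y^{-\gamma}\min\{a,1/a\}^{1/2}+C\,(1+j)\,y^{-\gamma-1},\qquad a:=w_jy^2.
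\end{equation}
Put $\ell:=yw_j$, which we may assume to be at most $\Delta t$, and $b_i:=w_j^\rho\ell^{-i}$. If $\ell_j\geq\ell$, a component of $S_j$ of width at least $\ell$ contains a point $t$ of the grid $\ell\,\mathbb Z$. There, $|f^{(i)}(t)|\leq Cb_i$ for $1\leq i\leq n$ by Lem.~\ref{lem:flat}. For a given $t$, this confines $v$ to a volume of at most
$$
C\,b_1\cdots b_{\nu-1}=C\,y^{-\gamma-1}.
$$
There are at most $C/\ell=Cy/a$ grid points, which proves~\eqref{eq:level} for $a\geq1$.

For $a<1$, we use that $t$ is almost a global maximizer. Let $d_t$ be the distance of $t$ from $\{0,\Delta t\}$. At most two grid points have $d_t<\ell$. For any other, let $\ell\leq s\leq d_t$. Then $f(t\pm s)-f(t)\leq Cw_j^\rho$. Expand the l.h.s.~and choose the sign that makes the term of odd degree $\nu-1$ nonnegative. Since $b_is^i\leq b_{\nu-2}s^{\nu-2}$ for $0\leq i\leq\nu-2$, we get
$$
|f^{(\nu-1)}(t)|\,s^{\nu-1}\leq C\,(b_{\nu-2}\,s^{\nu-2}+s^\nu).
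$$
We may take $s=\min\{d_t,\sqrt{b_{\nu-2}}\}$, because $\sqrt{b_{\nu-2}}=\ell a^{-\rho/2}\geq\ell$. This yields
$$
|f^{(\nu-1)}(t)|\leq C\,b_{\nu-2}/s\leq C\,b_{\nu-1}\bigl(a^{\rho/2}+\ell/d_t\bigr).
$$
The volume bound for $t$ thus gains the factor $a^{\rho/2}+\ell/d_t$. The sum of $\ell/d_t$ over these grid points is at most $C(1+j)$. In total, we obtain $Cy^{-\gamma}a^{\rho/2-1}+C(1+j)y^{-\gamma-1}$, which implies~\eqref{eq:level} because $\rho\geq3$.

Now let $L:=\lceil\gamma\log_2\xi\rceil$. A bisected interval of level $L$ has $0\in[f']$ and $0\in[f'']$. By~\eqref{eq:width}, $|f'|$ and $|f''|$ are then at most $C|v|w_L$ at its left endpoint. The probability that any interval of level $L$ is bisected is hence at most $C2^Lw_L^2\leq C\xi^{-\gamma}$.

For $j<L$, set $\zeta_j:=|j-2\log_2\xi|$ and $y_j:=c_1\xi/(1+\zeta_j)^2$ with a small constant $c_1$. For large $\xi$, all $y_j$ are at least one. If no interval of level $L$ is bisected and $\ell_j<y_jw_j$ for all $j<L$, Lem.~\ref{lem:bisect} gives $N_r\leq CL+C\sum_jy_j<\xi$. By~\eqref{eq:level}, the probability that $\ell_j\geq y_jw_j$ for some $j<L$ is at most
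$$
C\,\xi^{-\gamma}\sum_j(1+\zeta_j)^{2\gamma+2}\,2^{-\zeta_j/2}+C\,\xi^{-\gamma-1}(\log\xi)^{2\gamma+4}\leq C\,\xi^{-\gamma}.
$$

\emph{Lower bound.} Choose a non-stationary $\tau\in(0,\Delta t)$ and take $p$ from Lem.~\ref{lem:peak} with the even order $\nu$. Let $v_0\neq0$ be the vector belonging to $-p$. After scaling $p$ down, the density of $v$ is bounded below near $v_0$. Choose a compact interval $W$ around $\tau$ that contains no stationary time and on which $p^{(\nu)}\geq2c_0>0$.

Let $\theta>0$ be a small constant and $0<\ell\leq\theta$. For $|t_0-\tau|\leq\theta$, let $Q(t_0)$ be the set of all $v$ with
$$
|f^{(i)}(t_0)|\leq\ell^{\nu-i}\quad(1\leq i<\nu),\qquad
|f^{(i)}(t_0)+p^{(i)}(\tau)|\leq\theta\quad(\nu\leq i\leq n).
$$
This set has volume at least $c\,\ell^{\gamma+1}$ and lies within $C\theta$ of $v_0$. If $\theta$ is small enough, every $v\in Q(t_0)$ therefore satisfies $|v|\geq c$, has all maximizers of $f$ in $W$, and has $f^{(\nu)}\leq-c_0$ on $W$. For $t_0+s\in W$, Taylor's theorem gives
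$$
f(t_0+s)-f(t_0)\leq\sum_{i=1}^{\nu-1}\ell^{\nu-i}|s|^i-\frac{c_0}{\nu!}\,s^\nu\leq C\ell^\nu,
$$
and the l.h.s.~is at least $-C\ell^\nu$ for $|s|\leq\ell$. Hence $f^\ast-f\leq C\ell^{2\rho}$ on $[t_0-\ell,t_0+\ell]$, and~\eqref{eq:count} yields $M_r(z,0)\geq c/\ell$.

Since $f^{(\nu)}\leq-c_0$, the condition on $f^{(\nu-1)}$ makes $Q(t_0)$ and $Q(t_0')$ disjoint if $|t_0-t_0'|>2\ell/c_0$. There are thus at least $c/\ell$ disjoint sets, of total probability at least $c\,\ell^\gamma$. Choosing $\ell=c/\xi$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that the worst case can be an ordinary maneuver. The second revisits the hardest example of~\cite{SD}.

\begin{exmp}
Consider the chain of integrators $\dot x_i=x_{i+1}$, $\dot x_n=u$ with $n\geq4$, $\X=[-1,1]^n$, $\U=[-1,1]$, $\Delta t=1$, and the constraint $x_1\leq1$. We have $\omega=0$, and $t=0$ is the only stationary time for interval matrices. Both assumptions hold, and Thm.~\ref{thm:vertex} applies with $r=2$, $x_e=(1\;0\;\dots\;0)^T$, and $u_e=0$. The admissible trajectory
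$$
f(t)=x_1(t)=1-\frac{(1-t)^n}{n!}
$$
uses the full input to come to rest on the constraint boundary. It is an instance as in Thm.~\ref{thm:worst}(a) with $\tau=1$.

For $n=4$, we find $v=(\,\frac16\;\,{-\frac12}\;\,1\;\,{-1}\,)^T$ and $f''(t)=-\frac12+t-\frac12t^2$. Even the exact hull only gives
$$
\ub f''=-\tfrac12+\ub t-\tfrac12\lb t^2=w([t])-\tfrac12(1-\lb t)^2,
$$
which is positive on every interval ending at $t=1$. Although $f$ is increasing and concave, certificates of order two need $\Omega(\epsilon^{-1/12})$ nodes, and none exists for $\epsilon=0$.
\end{exmp}

\begin{exmp}
The system in~\cite[Exmp.~4]{SD} has
$$
A=\begin{pmatrix}0&6&5\\5&1&0\\3&2&1\end{pmatrix},\qquad h^T=(\,0\;\,0\;\,5\,),\qquad\Delta t=0.2.
$$
It is observable, $\det A=5$, and $\omega\Delta t\leq\|A\|_\infty\Delta t=2.2$. With convergent inclusions and overestimators of type 2 or 3, we have $n=\rho=3$. By Thm.~\ref{thm:worst}(b), $O(\log(1/\epsilon))$ bisections suffice for every $z\in\X\times\U$. The polynomial growth starts at four states, one more than in any example of~\cite{SD}.

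With fixed parameters, the worst case for this system is $\Theta(\epsilon^{-1/6})$. For $k=l=10$, however, the radius~\eqref{eq:rem} is below $10^{-36}$. The fixed-parameter exponents are thus mainly of theoretical interest.
\end{exmp}

\section{Conclusion}\label{sec:concl}

Under Assums.~\ref{as:1} and~\ref{as:2}, we found the exact worst-case exponents of the method in~\cite{SD} for $n\geq4$. With convergent inclusions and second-order overestimators, the exponent is $1/3-1/n$, and no method using the same information does better. For $n\geq6$, expensive instances are rare under random sampling. They nevertheless occur among the vertices of every tight adapted constraint polytope if the constraint can be the only active one in steady state.

Lowering the exponent requires different information. One option is to enclose more derivatives, which needs no further matrix exponential. By Thm.~\ref{thm:worst}, convergent inclusions for $n-1$ derivatives give a logarithmic number of bisections, and fewer do not. Another option is to leave the class of Def.~\ref{def:incl}. If the exact range of $f'$ is available, for instance, only intervals containing a zero of $f'$ are bisected, and the count is again logarithmic.

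All our constants depend on the system, and we have not studied their growth with $n$ or $\Delta t$. We have also not determined the worst case for $\omega\Delta t\geq\pi$ or the tail exponent for $n<2r+2$.

\end{document}
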